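# Why Does Empirical Welfare Maximization Work? A Proof of Rate Optimality without Covering Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kitagawa and Tetenov (2018) showed that, with a known propensity score, the *Empirical Welfare Maximization (EWM)* rule has worst-case expected regret of order $\sqrt{v/n}$ over a policy class of VC-dimension $v$, and that no rule improves on this order. The standard proofs of the upper bound first estimate the covering numbers of the class and then chain through a sequence of covers. We give a short proof that uses no covers. It asks whether a maximizing policy treats randomly chosen members of the sample, and it uses the Sauer–Shelah count of the possible answers twice: once to limit overfitting, and once to show that the answers quickly reveal the policy. The universal constant in the theorem can be taken to be 4. Changing the distribution of the questions gives the faster rate under the margin assumption. We also prove both matching lower bounds.

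## 1 Introduction

A policy maker who selects the treatment rule that performs best in an experiment may be rewarding sampling noise. The main theorem of Kitagawa and Tetenov (2018), henceforth KT, determines how much welfare can be lost in this way.[^1] This paper gives a simpler proof of that theorem.

The data are $n$ independent copies $Z_i$ of $Z=(Y,D,X)$. Here $X\in\mathcal X$ is a vector of covariates, $D\in\{0,1\}$ is the treatment, and $Y=DY_1+(1-D)Y_0$ is the observed outcome. Write $P$ for the law of $(Y_0,Y_1,D,X)$ and $\tau(x)=E[Y_1-Y_0\mid X=x]$ for the conditional treatment effect. The propensity score $e(x)=P(D=1\mid X=x)$ is known. Treating the individuals with covariates in $G\subset\mathcal X$ yields welfare

$$W(G)=E[Y_0]+V(G),\qquad V(G)=E[\tau(X)1\{X\in G\}].$$

Given a class $\mathcal G$ of feasible decision sets, an EWM rule is any measurable choice of

$$\hat G_{EWM}\in\arg\max_{G\in\mathcal G}V_n(G),\qquad V_n(G)=\frac1n\sum_{i=1}^n\Gamma_i1\{X_i\in G\},\qquad \Gamma_i=\frac{Y_iD_i}{e(X_i)}-\frac{Y_i(1-D_i)}{1-e(X_i)}.$$

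Its regret is $W^*_{\mathcal G}-W(\hat G_{EWM})$, where $W^*_{\mathcal G}=\sup_{G\in\mathcal G}W(G)$.

Counting the assignments that a class of VC-dimension $v$ can make in the sample bounds the expected regret by a multiple of $\sqrt{v\log(en/v)/n}$ for $n\ge v$. The difficulty in the theorem is to remove the logarithm. We do so by applying the same count to random subsamples of every size. The argument consists of Lemmas A.2 and A.3 and takes about a page. Apart from elementary probability, the only result we import is the Sauer–Shelah lemma.

### 1.1 Related Literature

KT pass from decision sets to a VC-subgraph class of functions, apply chaining, and cite a uniform bound on covering numbers. Such bounds go back to Dudley (1978) and Haussler (1995), as does the idea of sampling coordinates at random. The shortest complete earlier route that we know derives a packing bound from the Sauer–Shelah lemma by Dudley's method and inserts it into the entropy integral (Vershynin, 2018, Chapter 8).

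Later work keeps this division of labor. Csikós and Mustafa (2022) separate chaining from symmetrization, but retain a packing lemma and a chain of packings. Hanneke and Shaeiri (2026) give a new proof of a packing bound. Alon et al. (2026) combine covers with chaining for real-valued classes.

Two papers are closest to our argument. Haussler, Kearns, and Schapire (1994) bound the cumulative error of Bayesian prediction by the information gained, and bound that information by the Sauer–Shelah lemma. Lemma A.2(ii) is their argument, applied to the law of a maximizer. Khribch and Chérief-Abdellatif (2026), following the Bayesian approach of Zadik (2026), bound expected suprema using weighted orthogonal increments of posterior means. Lemma A.3 uses the same device. They observe the maximizer in Gaussian noise, which leaves a Bayes risk that would still have to be estimated for a VC-class. We observe individual coordinates, so that the Sauer–Shelah lemma applies directly. This combination is our contribution.

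The remaining ideas are familiar. The averaging identity (2.1) resembles the randomized truncation of Rhee and Glynn (2015). The penalized forms of the finite-class bound and of symmetrization follow Liang, Rakhlin, and Sridharan (2015). The lower bounds use the method of Assouad (1983) and Le Cam's inequality (see Tsybakov, 2009, Chapter 2). Athey and Wager (2021) obtain regret bounds that scale with the second moment of the scores. For classification under a margin condition, Massart and Nédélec (2006) obtain the rate for VC-classes up to a logarithm, which Hanneke, Wang, and Xu (2026) remove.

## 2 Regret Bounds for EWM

### 2.1 Setup and Assumptions

We work under the conditions of KT.

**Assumption 2.1.**

*(UCF)* $(Y_0,Y_1)$ and $D$ are independent given $X$.

*(BO)* $|Y|\le M/2$ for a constant $0<M<\infty$.

*(SO)* $\kappa\le e(x)\le1-\kappa$ for all $x$, where $0<\kappa<1/2$.

*(VC)* $\mathcal G$ is countable and has VC-dimension $v$, where $1\le v<\infty$.[^2]

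Let $\mathcal P(M,\kappa)$ be the set of distributions satisfying the first three conditions. Each of them satisfies $E[\Gamma\mid X]=\tau(X)$, $|\tau(X)|\le M$, and

$$E\Gamma^2\le\frac{M^2}{4}E\left[\frac1{e(X)}+\frac1{1-e(X)}\right]\le s^2,\qquad s\equiv\frac{M}{2\sqrt{\kappa(1-\kappa)}}.$$

Note that $M\le s\le M/(2\kappa)$.

### 2.2 Uniform Rate Optimality

We first outline the argument, which is given in full in Appendix A. Symmetrization reduces the problem to bounding $E\langle\sigma,T\rangle$. Here $\sigma$ is a vector of random signs, and $T$ is the weighted assignment vector, among those allowed by $\mathcal G$, that is best aligned with $\sigma$. Normalize the weights to have Euclidean norm one.

Reveal randomly chosen coordinates of $T$, and let $T_k$ be its conditional mean after $k$ answers. Any $m$ questions admit at most $e^{L(m)}$ strings of answers, where $L(m)=v\log(em/v)$ for $m\ge v$. Now write

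$$U_m=\sum_{k=1}^m\sqrt k\,(T_k-T_{k-1}),\qquad\text{so that}\qquad T_N-T_0=\int_0^\infty U_{\min\{\lfloor w^2\rfloor,N\}}\,\frac{dw}{w^2}.\tag{2.1}$$

Given the questions, $U_m$ takes at most $e^{L(m)}$ values. The same count shows that $E\|U_m\|^2\le L(m)/2$. The bound for finite classes therefore gives $E\langle\sigma,U_m\rangle\le L(m)$, and integrating gives $E\langle\sigma,T\rangle\le4\sqrt v$.

**Theorem 2.1.** *Under Assumption 2.1, for every $n\ge1$,*

$$\sup_{P\in\mathcal P(M,\kappa)}E_{P^n}\left[W^*_{\mathcal G}-W(\hat G_{EWM})\right]\le8s\sqrt{\frac vn}\le4\,\frac M\kappa\sqrt{\frac vn}.$$

This is Theorem 2.1 of KT with 4 in place of their constant $C_1$.[^3] The next result is the matching lower bound.

**Theorem 2.2.** *Under Assumption 2.1, for every $n\ge1$ and every rule $\hat G$ based on the sample,*

$$\sup_{P\in\mathcal P(M,\kappa)}E_{P^n}\left[W^*_{\mathcal G}-W(\hat G)\right]\ge\frac1{16}\min\left\{M,\ s\sqrt{\frac vn}\right\}.$$

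For $n\ge v$, the right side is at least $\frac1{16}M\sqrt{v/n}$. This implies Theorem 2.2 of KT, which has constant $\frac12e^{-2\sqrt2}<\frac1{32}$ and requires $n\ge16v$.

**Remark 2.1.** *The proof shares three elementary steps with the covering proof: symmetrization, the Sauer–Shelah lemma, and the bound for finite classes. The covering proof then needs two further theorems. The first is a packing bound, proved by a union bound over pairs and the solution of an implicit inequality. It is replaced here by $1-q\le\log(1/q)$ and Jensen's inequality. The second is the entropy integral bound, proved by constructing nets and nearest-point maps at every scale. It is replaced by (2.1). The argument still involves many scales, and (2.1) can be read as a martingale form of chaining.*

**Remark 2.2.** *Regret never exceeds $M$. The two theorems therefore show that the minimax regret is $M\min\{1,\sqrt{v/(\kappa n)}\}$ up to universal factors. In particular, EWM has the optimal dependence on overlap.*

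### 2.3 Faster Rates under the Margin Assumption

KT also show that the rate improves when few individuals have treatment effects near zero. Our method covers this case by asking about those individuals first. Theorems 2.1 and 2.2 do not depend on this extension.

**Assumption 2.2.**

*(FB)* The set $G^*=\{x:\tau(x)\ge0\}$ belongs to $\mathcal G$ for some version of $\tau$.

*(MA)* $P(|\tau(X)|\le t)\le(t/\eta)^\alpha$ for $0\le t\le\eta$, where $0<\eta\le M$ and $0<\alpha<\infty$.

Let $\mathcal P_{FB}(M,\kappa,\eta,\alpha)$ consist of the members of $\mathcal P(M,\kappa)$ that satisfy Assumption 2.2.

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, for every $n\ge1$,*

$$\sup_{P\in\mathcal P_{FB}(M,\kappa,\eta,\alpha)}E_{P^n}\left[W(G^*)-W(\hat G_{EWM})\right]\le\frac{8(2+\alpha)^2}{1+\alpha}\,\eta^{-\frac{\alpha}{2+\alpha}}\left(\frac{M^2v}{\kappa^2n}\right)^{\frac{1+\alpha}{2+\alpha}}.$$

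**Theorem 2.4.** *Under Assumptions 2.1 and 2.2, let $v\ge2$ and $n\ge\max\{(M/\eta)^2,4^{2+\alpha}\}(v-1)$. Every rule $\hat G$ satisfies*

$$\sup_{P\in\mathcal P_{FB}(M,\kappa,\eta,\alpha)}E_{P^n}\left[W(G^*)-W(\hat G)\right]\ge\frac1{32}\,\eta^{-\frac{\alpha}{2+\alpha}}\left(\frac{M^2(v-1)}{n}\right)^{\frac{1+\alpha}{2+\alpha}}.$$

These imply Theorems 2.3 and 2.4 of KT. The upper bound needs neither peeling nor a concentration inequality for suprema.

**Remark 2.3.** *KT derive their Theorem 2.3 from a localized maximal inequality, Lemma A.5 of their supplement. As stated in the 2017 version, that inequality is too strong. Apply it to the indicators of $N$ equally likely points, with $n=\lceil C_1^2\rceil N$. It would bound the expected largest cell count by a constant, whereas this expectation diverges with $N$. Our proof confirms their theorem without that lemma.*

## 3 Conclusion

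The optimal regret rate of EWM follows from counting the answers to random questions about a maximizing policy. The argument gives explicit constants, and the distribution of the questions can be adapted to a margin condition. We have not treated the rules of KT that use estimated propensity scores or regression functions, and we have not determined the best constant in Theorem 2.1.

## A Lemmas and Proofs

### A.1 Notation and Basic Lemmas

Throughout, $\sigma$ is uniform on $\{-1,1\}^n$, and $\|\cdot\|$ is the Euclidean norm. The set $\mathcal B\subset\{0,1\}^n$ is nonempty and has VC-dimension at most $v$ when viewed as a class of subsets of $\{1,\dots,n\}$. Define the increasing concave function

$$L(x)=\begin{cases}x,&0\le x\le v,\\ v\log(ex/v),&x>v.\end{cases}$$

For $K>0$ and $p>1$, the substitution $w=(v/K)^{1/p}u$ gives

$$\int_0^\infty L(Kw^p)\frac{dw}{w^2}=K^{\frac1p}v^{1-\frac1p}\left[\int_0^1u^{p-2}du+\int_1^\infty\frac{1+p\log u}{u^2}du\right]=\frac{p^2}{p-1}K^{\frac1p}v^{1-\frac1p}.\tag{A.1}$$

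**Lemma A.1** (Sauer, 1972; Shelah, 1972). *For any indices $i_1,\dots,i_m$, not necessarily distinct, the number of strings $(b_{i_1},\dots,b_{i_m})$ with $b\in\mathcal B$ is at most $\sum_{j=0}^v\binom mj\le e^{L(m)}$.*

The last inequality is $2^m\le e^m$ when $m\le v$. When $m>v$, it follows from $(v/m)^v\sum_{j\le v}\binom mj\le(1+v/m)^m\le e^v$.

The next lemma uses this count twice. Let $g=g(\sigma)$ take values in $\mathcal B$. Let the *questions* $I_1,I_2,\dots$ be random indices in $\{1,\dots,n\}$, independent of one another and of $\sigma$. The $j$-th *answer* is $g_{I_j}$. Let $\mathcal F_m$ be generated by the first $m$ questions and answers, with $\mathcal F_0$ trivial.

**Lemma A.2.** *For every $m\ge1$, the following hold.*

*(i) Every $\mathcal F_m$-measurable vector $U\in\mathbb R^n$ satisfies $E\langle\sigma,U\rangle\le E\|U\|^2+\tfrac12L(m)$.*

*(ii) $\displaystyle\sum_{j=1}^m\sum_{i=1}^n\Pr(I_j=i)\,E\operatorname{Var}(g_i\mid\mathcal F_{j-1})\le\tfrac12L(m)$.*

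*Proof.* Write $E_I$ for expectation given $I_1,\dots,I_m$. Under this conditioning, $\sigma$ is still uniform, and the answer string takes at most $e^{L(m)}$ values by Lemma A.1.

(i) The vector $U$ is a function of the answer string. Summing over its possible values $u$ and using $\cosh x\le e^{x^2/2}$,

$$E_I\,e^{2\langle\sigma,U\rangle-2\|U\|^2}\le\sum_ue^{-2\|u\|^2}\prod_{i=1}^n\cosh(2u_i)\le e^{L(m)}.$$

Average over the questions and apply Jensen's inequality.

(ii) Let $q_j$ be the conditional probability of the realized $j$-th answer, given the $m$ questions and the earlier answers. Then $q_1\cdots q_m$ is the probability of the realized string given the questions. Hence $E_I[1/(q_1\cdots q_m)]$ is the number of strings with positive probability. By $1-q\le\log(1/q)$ and Jensen's inequality,

$$\sum_{j=1}^mE(1-q_j)\le E\log\frac1{q_1\cdots q_m}\le L(m).$$

If the $j$-th answer has conditional mean $p$, then $1-q_j$ has conditional mean $2p(1-p)$, which is twice the conditional variance of that answer. Since $(I_j,\dots,I_m)$ is independent of $(\sigma,I_1,\dots,I_{j-1})$, this variance is $\operatorname{Var}(g_i\mid\mathcal F_{j-1})$ evaluated at $i=I_j$, and

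$$E(1-q_j)=2\sum_i\Pr(I_j=i)\,E\operatorname{Var}(g_i\mid\mathcal F_{j-1}).\qquad\square$$

The following maximal inequality is the step that removes the logarithm.

**Lemma A.3.** *For every $a\in\mathbb R^n$,*

$$E\max_{b\in\mathcal B}\sum_{i=1}^n\sigma_ia_ib_i\le4\sqrt v\,\|a\|.$$

*Proof.* We may assume $\|a\|=1$. Let $g(\sigma)$ attain the maximum and put $T=(a_ig_i)_{i\le n}$, so that the left side is $E\langle\sigma,T\rangle$. Draw the questions with $\Pr(I_j=i)=a_i^2$, and set

$$T_k=E[T\mid\mathcal F_k],\qquad\Delta_k=T_k-T_{k-1},\qquad U_m=\sum_{k=1}^m\sqrt k\,\Delta_k,\qquad U_0=0.$$

Orthogonality of martingale increments and Lemma A.2(ii) give

$$E\|U_m\|^2=\sum_{j=1}^m\sum_{k=j}^mE\|\Delta_k\|^2\le\sum_{j=1}^mE\|T-T_{j-1}\|^2=\sum_{j=1}^m\sum_{i=1}^na_i^2\,E\operatorname{Var}(g_i\mid\mathcal F_{j-1})\le\tfrac12L(m).$$

By Lemma A.2(i), $E\langle\sigma,U_m\rangle\le L(m)$.

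Identity (2.1) holds because the coefficient of $\Delta_k$ in its integral is $\sqrt k\int_{\sqrt k}^\infty w^{-2}dw=1$ for each $k\le N$. Also $E\langle\sigma,T_0\rangle=0$, because $T_0$ is constant. Thus, by (A.1),

$$E\langle\sigma,T_N\rangle=\int_0^\infty E\langle\sigma,U_{\min\{\lfloor w^2\rfloor,N\}}\rangle\frac{dw}{w^2}\le\int_0^\infty L(w^2)\frac{dw}{w^2}=4\sqrt v.$$

Almost surely, every index with $a_i\ne0$ is eventually drawn, and from then on $T_N=T$. Let $N\to\infty$ and use bounded convergence. $\square$

### A.2 Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* Every fixed $G\in\mathcal G$ satisfies $V(G)=EV_n(G)\le EV_n(\hat G_{EWM})$. Let $V_n'$ be computed from an independent copy $Z_1',\dots,Z_n'$ of the sample, and take $\sigma$ independent of both samples. Then

$$\begin{aligned}E\left[W^*_{\mathcal G}-W(\hat G_{EWM})\right]&\le E\sup_{G\in\mathcal G}\,[V_n(G)-V(G)]\\&\le E\sup_{G\in\mathcal G}\,[V_n(G)-V_n'(G)]\\&\le\frac2n\,E\sup_{G\in\mathcal G}\sum_{i=1}^n\sigma_i\Gamma_i1\{X_i\in G\}.\end{aligned}$$

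The second step is Jensen's inequality. For the third, exchange $Z_i$ and $Z_i'$ whenever $\sigma_i=-1$, which preserves the joint law of the samples, and split the supremum in two.

Given the sample, the vectors $(1\{X_i\in G\})_{i\le n}$ form a class of VC-dimension at most $v$. Lemma A.3 with $a_i=\Gamma_i$ bounds the last expression by

$$\frac{8\sqrt v}{n}\,E\Big(\sum_{i=1}^n\Gamma_i^2\Big)^{1/2}\le8s\sqrt{\frac vn}.\qquad\square$$

One construction serves for both lower bounds. Fix points $x_1,\dots,x_v$ shattered by $\mathcal G$ and a number $0<\delta\le M/2$. Take either $r=v$ and $q=1$, or $r=v-1\ge1$ and $0<q\le1$. For $\theta\in\{-1,1\}^r$, define $P_\theta\in\mathcal P(M,\kappa)$ as follows.

- Each of $x_1,\dots,x_r$ has mass $q/r$. At $x_j$, the outcomes $Y_1,Y_0\in\{\pm M/2\}$ are independent, with means $(1-\kappa)\delta\theta_j$ and $-\kappa\delta\theta_j$. Thus $\tau(x_j)=\delta\theta_j$.
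- If $r=v-1$, the point $x_v$ has mass $1-q$, and there $Y_1=M/2=-Y_0$.
- The treatment $D$ is independent of $(X,Y_0,Y_1)$ and has mean $\kappa$.

**Lemma A.4.** *If $4nq\delta^2\le rs^2$, then every rule $\hat G$ has expected regret at least $q\delta/8$ under some $P_\theta$.*

*Proof.* Put $\hat\theta_j=1$ if $x_j\in\hat G$, and $\hat\theta_j=-1$ otherwise. By shattering, $\mathcal G$ contains a set that assigns every support point correctly. The regret is therefore at least $(q\delta/r)\sum_{j\le r}1\{\hat\theta_j\ne\theta_j\}$.

Suppose $\theta$ and $\theta'$ differ only at $j$. Let $f,f'$ be the corresponding mass functions of one observation $Z$. With $\gamma_1=2(1-\kappa)\delta/M$ and $\gamma_0=2\kappa\delta/M$,

$$\rho\equiv\sum_z\sqrt{f(z)f'(z)}=1-\frac qr+\frac qr\left[\kappa\sqrt{1-\gamma_1^2}+(1-\kappa)\sqrt{1-\gamma_0^2}\right]\ge1-\frac{q\delta^2}{rs^2}\ge1-\frac1{4n}.$$

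Here we used $\sqrt{1-x}\ge1-x$ on $[0,1]$ and $\kappa\gamma_1^2+(1-\kappa)\gamma_0^2=\delta^2/s^2$.

Let $F,F'$ be the mass functions of the whole sample. The Cauchy–Schwarz inequality and $\sum\max(F,F')\le2$ give

$$P_\theta^n(\hat\theta_j\ne\theta_j)+P_{\theta'}^n(\hat\theta_j\ne\theta_j')\ge\sum\min(F,F')\ge\tfrac12\Big(\sum\sqrt{FF'}\Big)^2=\tfrac12\rho^{2n}\ge\tfrac14.$$

Averaged over uniform $\theta$, each coordinate is thus wrong with probability at least $1/8$. Summing over $j$ proves the claim. $\square$

*Proof of Theorem 2.2.* Apply Lemma A.4 with $r=v$, $q=1$, and $\delta=\frac12\min\{M,s\sqrt{v/n}\}$. $\square$

### A.3 Proofs of Theorems 2.3 and 2.4

The next lemma repeats the argument of Lemma A.3 with a penalty on each coordinate.

**Lemma A.5.** *Let $|a_i|\le1$ and $t_i\ge0$, and put $Q(w)=\sum_{i=1}^n(w^2-t_i^2)_+$. Then*

$$E\max_{b\in\mathcal B}\sum_{i=1}^n(\sigma_ia_i-t_i)b_i\le\int_0^\infty L(Q(w))\frac{dw}{w^2}.$$

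*Proof.* Set $w_0=0$, and define $0<w_1<w_2<\cdots$ by $Q(w_k)=k$. Draw the questions with

$$\Pr(I_k=i)=(w_k^2-t_i^2)_+-(w_{k-1}^2-t_i^2)_+.$$

These numbers are nonnegative and sum to one over $i$. Their sum over $k$ diverges, so every index is eventually drawn almost surely.

Let $g(\sigma)$ attain the maximum, define $T,T_k,\Delta_k$ as in Lemma A.3, and put $U_m=\sum_{k\le m}w_k\Delta_k$. For each $i$,

$$w_k^2\le t_iw_k+(w_k^2-t_i^2)_+=t_iw_k+\sum_{j\le k}\Pr(I_j=i),\qquad\sum_{k\ge j}E\Delta_{k,i}^2\le E\operatorname{Var}(g_i\mid\mathcal F_{j-1}).$$

Together with Lemma A.2(ii), these inequalities give

$$E\|U_m\|^2=\sum_{k\le m}\sum_iw_k^2\,E\Delta_{k,i}^2\le\sum_{k\le m}w_k\sum_it_iE\Delta_{k,i}^2+\tfrac12L(m).$$

Let $c_k=E\langle\sigma,\Delta_k\rangle-\sum_it_iE\Delta_{k,i}^2$. Lemma A.2(i) now gives $\sum_{k\le m}w_kc_k\le L(m)$. The indices $k\ge1$ with $w_k\le w$ form an initial segment of length at most $Q(w)$, so

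$$\sum_{k=1}^Nc_k=\int_0^\infty\sum_{\substack{1\le k\le N\\ w_k\le w}}w_kc_k\,\frac{dw}{w^2}\le\int_0^\infty L(Q(w))\frac{dw}{w^2}.$$

Since $\sum_kE\Delta_{k,i}^2\le\operatorname{Var}(g_i)\le Eg_i$, the left side is at least $E\langle\sigma,T_N\rangle-\sum_it_iEg_i$. Let $N\to\infty$. $\square$

*Proof of Theorem 2.3.* Write $R(G)=W(G^*)-W(G)$, and define

$$b_i(G)=1\{X_i\in G\triangle G^*\},\quad t_i=|\tau(X_i)|,\quad\zeta_i=\Gamma_i\big(1-2\cdot1\{X_i\in G^*\}\big),\quad a_i=3\zeta_i+t_i.$$

Since $E[\zeta_i\mid X_i]=-t_i$, every fixed $G$ satisfies

$$nR(G)=E\sum_it_ib_i(G)=E\sum_i(-a_i-t_i)b_i(G).$$

Since $G^*\in\mathcal G$, the definition of EWM gives

$$\sum_i(a_i-t_i)b_i(\hat G_{EWM})=3n\left[V_n(\hat G_{EWM})-V_n(G^*)\right]\ge0.$$

Add this nonnegative quantity to $nR(\hat G_{EWM})$, and represent $R$ using an independent sample, marked by primes. Jensen's inequality and the exchange argument of Theorem 2.1 yield

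$$\begin{aligned}nER(\hat G_{EWM})&\le E\sup_{G\in\mathcal G}\sum_i\Big[\big(a_ib_i(G)-a_i'b_i'(G)\big)-t_ib_i(G)-t_i'b_i'(G)\Big]\\&\le2E\sup_{G\in\mathcal G}\sum_i(\sigma_ia_i-t_i)b_i(G).\end{aligned}$$

Indeed, exchanging $Z_i$ and $Z_i'$ reverses the sign of the difference in parentheses and preserves the sum of the penalties.

We have $|a_i|\le3M/(2\kappa)+M\le A\equiv2M/\kappa$. Taking symmetric differences with a fixed set preserves VC-dimension. We may therefore apply Lemma A.5, given the sample, to $a_i/A$ and $t_i/A$. The bound in (MA) holds trivially for $t>\eta$, so for all $w>0$,

$$EQ(w)\le nw^2P(|\tau(X)|\le Aw)\le n(A/\eta)^\alpha w^{2+\alpha}.$$

Concavity of $L$ and (A.1) give

$$ER(\hat G_{EWM})\le\frac{2A}n\int_0^\infty L\big(n(A/\eta)^\alpha w^{2+\alpha}\big)\frac{dw}{w^2}=\frac{2(2+\alpha)^2}{1+\alpha}\,\eta^{-\frac\alpha{2+\alpha}}\left(\frac{A^2v}n\right)^{\frac{1+\alpha}{2+\alpha}}.$$

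Substitute $A^2=4M^2/\kappa^2$ and use $4^{(1+\alpha)/(2+\alpha)}\le4$. $\square$

*Proof of Theorem 2.4.* In the construction preceding Lemma A.4, take

$$r=v-1,\qquad\delta=\left(\frac{\eta^\alpha M^2r}{4n}\right)^{\frac1{2+\alpha}},\qquad q=(\delta/\eta)^\alpha.$$

The condition on $n$, together with $\eta\le M$, gives $\delta\le\min\{\eta,M/4\}$. Moreover, $4nq\delta^2=rM^2\le rs^2$.

Condition (FB) holds by shattering, since $\tau$ may be defined freely off the support of $X$. The probability $P_\theta(|\tau(X)|\le t)$ equals $0$ for $t<\delta$, equals $q\le(t/\eta)^\alpha$ for $\delta\le t<M$, and equals $1\le(t/\eta)^\alpha$ for $t\ge M$. Hence (MA) holds. By Lemma A.4, the worst-case expected regret is at least

$$\frac{q\delta}8=\frac18\,\eta^{-\frac\alpha{2+\alpha}}\left(\frac{M^2r}{4n}\right)^{\frac{1+\alpha}{2+\alpha}}\ge\frac1{32}\,\eta^{-\frac\alpha{2+\alpha}}\left(\frac{M^2(v-1)}{n}\right)^{\frac{1+\alpha}{2+\alpha}}.\qquad\square$$

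[^1]: Statement numbers for KT refer to the version of November 27, 2017, and its supplement.

[^2]: A class shatters a finite set if every subset of that set is its intersection with some member of the class. The VC-dimension is the largest size of a shattered set.

[^3]: The constant $C_1$ of KT depends on an unspecified constant in a covering bound. Since covering numbers are at least one, their formula gives $C_1\ge24\int_0^1\sqrt{2\log(1/\epsilon)}\,d\epsilon>30$.
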